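# Distribution-Free Learning of Monotone Single-Index Models: A Polynomial-Time Algorithm and a Matching Information-Computation Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

In a monotone single-index model, $\mathbf E[y\mid x]=u(w^*\cdot x)$ for an unknown vector $w^*$ and an unknown nondecreasing link $u$. Known distribution-free algorithms, starting with the Isotron, require $u$ to be Lipschitz and pay polynomially for the norm of $w^*$. We give a polynomial-time algorithm that needs neither assumption. For every monotone link into $[0,1]$, every distribution on $b$-bit vectors in $d$ dimensions, and every fixed $p\ge1$, it uses $n$ examples to achieve
$$\mathbf E\,|h(x)-u(w^*\cdot x)|^p\le \mathrm{poly}(d,b,\log n)\cdot n^{-\min\{p/3,\,1/2\}}.$$
For $p\le 3/2$ the exponent is minimax optimal, and it improves on known efficient algorithms even for Lipschitz links. For $p>3/2$ inefficient estimators have a better exponent, but efficient Statistical Query (SQ) algorithms do not, even when the link is a known ReLU.

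## 1 Introduction

This paper concerns regression when the response is known only to increase along some direction. A *monotone single-index model* is a distribution of pairs $(x,y)\in\mathbb R^d\times[0,1]$ with regression function $f(x)=\mathbf E[y\mid x]=u(w^*\cdot x)$, where $u$ is nondecreasing. Both $u$ and $w^*$ are unknown. The model contains logistic and probit regression, a single bounded neuron, and halfspaces with Random Classification Noise (RCN). For $d=1$ it is isotonic regression. We make no shape assumption on the distribution of $x$.

Statistically, monotonicity is enough. Least squares attains the cube-root rate of isotonic regression, that is, squared error about $n^{-2/3}$, with no continuity assumption on $u$ (see [BDJ19] and Appendix B). However, least squares requires a nonconvex search over $w^*$.

**Efficient learning with Lipschitz links.** Suppose that $\|x\|_2\le1$, $\|w^*\|_2\le W$, and $u$ is $1$-Lipschitz. Efficient learners for this case go back to Kalai [Kal04] and to the Isotron of Kalai and Sastry [KS09]. Kakade, Kalai, Kanade and Shamir [KKKS11] obtained squared error $\widetilde O(\min\{(dW^2/n)^{1/3},(W^2/n)^{1/4}\})$. For a known link, their GLMtron achieves $\widetilde O(W/\sqrt n)$. More recent work connects the problem to omniprediction [GGKS23, HTY25]. The method of Okoroafor, Kleinberg and Kim [OKK25] yields squared error $\mathrm{poly}(W)\cdot\widetilde O(n^{-1/2})$ for an unknown link.

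All these bounds are polynomial in $W$, which can be exponential in the size of an example. They give nothing when $u$ has a jump. In this respect they resemble the Perceptron, with $1/W$ in the role of the margin. For RCN, where $u$ is a single step, the margin assumption was removed long ago [BFKV97, Coh97]. For general monotone links, the efficient algorithms we know assume structured covariates, such as Gaussian ones [WZDD25]. To our knowledge, the following question has remained open.

> *Are monotone single-index models learnable in polynomial time under every distribution, with no assumption on the link or the weights?*

The bounds above also fall short of the cube-root rate, which raises a second question.

> *What is the best rate that an efficient algorithm can attain?*

We answer the first question positively. For the second, we determine the exponent of $n$ in every $L^p$ norm, with the computational lower bound proved in the SQ model.

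### 1.1 Our Results

We work in the following setting.

**Definition 1.1 (Monotone Single-Index Model).** The learner receives $n$ i.i.d. examples $(x,y)$ with $x\in\{-2^b,\dots,2^b\}^d$ and $y\in[0,1]$. The marginal of $x$ is arbitrary. The regression function is $f(x)=\mathbf E[y\mid x]=u(w^*\cdot x)$ for an unknown $w^*\in\mathbb R^d$ and an unknown nondecreasing $u:\mathbb R\to[0,1]$. The *$p$-risk* of a learner with output $h$ is $\mathbf E|h(x)-f(x)|^p$, where the expectation is over the sample, the learner's coins, and a fresh $x$.

Scaling $x$ does not change the model, so integrality only says that the covariates have finite precision. Our main result is the following.

**Theorem 1.2 (Algorithmic Result).** *There is an algorithm that runs in time $\mathrm{poly}(n,d,b)$ and outputs a hypothesis that can be evaluated in the same time. For every fixed $p\ge1$, its $p$-risk is at most $\mathrm{poly}(d,b,\log n)\cdot n^{-\min\{p/3,1/2\}}$.*

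Theorem 2.6 gives a tail bound that covers all $p$ at once. For real covariates and a Lipschitz link, the theorem holds with $b=O(\log(Wdn))$. The dependence on $W$ thus drops from polynomial to polylogarithmic, at the price of a polynomial dependence on $d$.

**Statistical Query (SQ) Model.** An SQ algorithm [Kea98] sees the distribution only through approximate expectations. We use the oracle of [FGRVX17], in its variance form, whose accuracy is that of an average of $n$ examples.

**Definition 1.3 (VSTAT Oracle).** Given a function $q(x,y)\in[-1,1]$, the oracle $\mathrm{VSTAT}(n)$ returns $\mathbf E[q]$ up to an additive error of $\max\{1/n,\sqrt{\mathbf{Var}[q]/n}\}$.

**Theorem 1.4 (SQ Lower Bound).** *Fix $p\ge1$ and $c>0$. No algorithm making $\mathrm{poly}(n,d)$ queries to $\mathrm{VSTAT}(n)$ has $p$-risk at most $\mathrm{poly}(d)\cdot n^{-1/2-c}$. This holds even if $x$ is uniform on $\{\pm1\}^d$ and the link is a known shifted and scaled ReLU.*

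See Theorem 3.1 for the quantitative version. For a step link, a lower bound of this kind follows from the work of Diakonikolas, Diakonikolas, Kane, Wang and Zarifis [DDKWZ23] on margin halfspaces with RCN. Our proof is a short adaptation of their construction. It shows that the exponent of GLMtron is also optimal among efficient SQ algorithms.

The table lists the dependence of the $p$-risk on $n$.

| | $1\le p\le 3/2$ | $3/2<p\le2$ |
|---|---|---|
| Minimax rate | $n^{-p/3}$ | $n^{-p/3}$ |
| Earlier efficient algorithms (Lipschitz links only) | $n^{-p/4}$ | $n^{-p/4}$ |
| Theorem 1.2 (all monotone links) | $n^{-p/3}$ | $n^{-1/2}$ |
| Reason the exponent is optimal | minimax bound | SQ lower bound |

### 1.2 Our Techniques

**Upper Bound.** Our argument resembles the analysis of RCN in [DDKWZ23], which does not argue about the minimizer of any loss. It shows that the quantity controlled by the regret of gradient descent is, at each point, a disagreement multiplied by a distance from the decision boundary. The margin bounds this distance from below, so small regret implies small disagreement.

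There is a similar product for an unknown link. If $t$ is the true index and $g$ is a prediction, then $(f-g)(t-u^{-1}(g))\ge0$. This use of the inverse link is due to [KS09]. An online procedure in the style of [OKK25] makes the expectation of the product about $n^{-1/2}$. With no margin and no Lipschitz bound, however, the second factor can be tiny exactly where the first is large.

Our main step recovers a margin for part of the distribution. Outlier removal [BFKV97, DV04] ensures that $t$ has noticeable mass at a noticeable distance on each side of its mean. We show that, after a negligible shift, the largest predictions $g$ then have $u^{-1}(g)$ well above that mean. A point with such a prediction and a below-average index therefore has a large second factor. This gives two regions $R_-$ and $R_+$ of inverse-polynomial mass such that $f$ on $R_-$ lies below $f$ on $R_+$, up to an average violation of about $n^{-1/2}$.

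Such a pair turns a statement about a mean, which can be tested, into a statement about almost all points. If $y$ has mean at least $c$ on $R_-$, then $f\ge c$ on $R_+$, up to a small violation. We peel off regions of this kind, much as [DGT19] do for Massart noise, and use them to shrink an interval of candidate values for each point. At resolution $\Delta$ there are $O(1/\Delta)$ intervals, so the total violation is about $(n\Delta)^{-1/2}$. The resulting tail bound is $(n\Delta^3)^{-1/2}$, which explains the transition at $p=3/2$.

**SQ Lower Bound.** Following [DDKWZ23], we make $f$ constant outside a halfspace of small mass $\pi$ in a hidden direction of the hypercube. Two such halfspaces with nearly orthogonal directions overlap in mass about $\pi^2$. Statistical queries therefore miss the halfspace when $\pi$ is somewhat below $n^{-1/2}$. Since we allow polynomial factors in $d$, Hoeffding's inequality can replace their Kravchuk polynomial estimates.

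### 1.3 Notation

We write $(z)_+=\max\{z,0\}$ and $D=d+1$. The symbol $\mathrm{poly}$ without arguments denotes a fixed polynomial in $d$, $b$ and $\log n$. "With high probability" means with probability $1-O(n^{-4})$.

Some intermediate predictors are randomized. We therefore attach an independent random seed to every example, and each new predictor reads a fresh part of that seed. A *region* is a set of pairs $(x,\text{seed})$ with a polynomial-time membership test. Conditioning on a region does not change $\mathbf E[y\mid x]$.

## 2 Computationally Efficient Learning Algorithm

This section proves Theorem 1.2. We may assume that $n$ exceeds a sufficiently large $\mathrm{poly}$, since otherwise the bound is trivial. Lemmas 2.2 and 2.3 adapt known arguments and are proved in Appendix A.

**The inverse link and a regret bound.** For a nondecreasing $u:[-1,1]\to[0,1]$ and $g\in\mathbb R$, define
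$$u^{-1}(g)=\sup\big(\{\tau\in[-1,1]:u(\tau)\le g\}\cup\{-1\}\big).$$
This function is nondecreasing and takes values in $[-1,1]$.

**Proposition 2.1.** *Let $t\in[-1,1]$. If $u(t)\le g$ then $u^{-1}(g)\ge t$, and if $u(t)>g$ then $u^{-1}(g)\le t$. In particular, $(u(t)-g)(t-u^{-1}(g))\ge0$.*

*Proof.* In the first case $t$ belongs to the set in the definition. In the second, monotonicity makes $t$ an upper bound for that set. ∎

Let $G=\{0,1/N,\dots,1\}$, and let $\mathcal V$ be the set of nondecreasing maps $v:G\to[-1,1]$.

**Lemma 2.2 (Regret Bound).** *Let $\phi$ be a known map into the unit ball of $\mathbb R^D$. From $N\le n$ examples one can efficiently compute a randomized predictor $g$ with values in $G$ such that, with high probability,*
$$\mathbf E\big[(f-g)(a\cdot\phi(x)-v(g))\big]\le\gamma:=O\Big(\sqrt{D\log n/N}\Big)\qquad\text{for all }\|a\|_2\le1,\ v\in\mathcal V.$$

**Spread in place of a margin.** Set $\beta=4D^2\ln(nD4^b)$ and $\rho=1/(5\beta)$.

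**Lemma 2.3 (Spread).** *Suppose we are given $m$ examples, where $\mathrm{poly}\le m\le n$. One can efficiently compute a set $Q$ and a map $\phi$ from $Q$ into the unit ball of $\mathbb R^D$ such that, with high probability, $\Pr[Q]\ge1/3$ and one of the following holds.*

1. *The function $f$ is constant on $Q$.*
2. *There is a unit vector $a$ such that, on $Q$, $f$ is a nondecreasing function of $t=a\cdot\phi(x)$. Moreover, $\Pr[t\ge\rho\mid Q]\ge\rho$ and $\Pr[t\le-\rho\mid Q]\ge\rho$.*

**An ordered pair of regions.** Call an event $R$ a *top event* of $g$ if, for some number $c$, we have $g\ge c$ on $R$ and $g\le c$ outside $R$. *Bottom events* are defined by reversing both inequalities. The next lemma is the core of the analysis.

**Lemma 2.4 (Ordered Pair).** *Let $t\in[-1,1]$ and $g\in G$ be random variables, and let $f=u(t)$ with $u:[-1,1]\to[0,1]$ nondecreasing. Suppose that $\Pr[t\ge\rho]\ge\rho$, that $\Pr[t\le-\rho]\ge\rho$, and that*
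$$\mathbf E[(f-g)(t-v(g))]\le\gamma\qquad\text{for all }v\in\mathcal V.\tag{1}$$
*Let $R_+$ be a top event and $R_-$ a bottom event of $g$, each with probability in $[\rho/4,\rho/2]$. Then $\theta=u(0)$ satisfies*
$$\mathbf E[(\theta-f)_+\mid R_+]\le 72\gamma/\rho^4,\qquad \mathbf E[(f-\theta)_+\mid R_-]\le72\gamma/\rho^4 .$$

*Proof.* Let $c$ be the threshold of $R_+$, and set $\xi=(u(\rho/2)-c)_+$.

We first show that $\xi\le4\gamma/\rho^2$. Assume $\xi>0$. The event $\{t\ge\rho\}\setminus R_+$ has probability at least $\rho/2$. On this event,
$$g\le c<u(\rho/2)\le f.$$
Hence $f-g\ge\xi$ there, and Proposition 2.1 gives $u^{-1}(g)\le\rho/2$. Apply (1) with $v=u^{-1}$. The integrand is nonnegative everywhere and is at least $\xi\rho/2$ on this event. Thus $\xi\rho^2/4\le\gamma$.

Next apply (1) with $v(g)=u^{-1}(g+\xi)$, which also belongs to $\mathcal V$. Since $|t-v(g)|\le2$,
$$\mathbf E\big[(f-g-\xi)\big(t-u^{-1}(g+\xi)\big)\big]\le\gamma+2\xi\le9\gamma/\rho^2 .$$
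By Proposition 2.1 this integrand is again nonnegative. On $R_+$ we have $g+\xi\ge u(\rho/2)\ge\theta$, and so $u^{-1}(g+\xi)\ge\rho/2$. On $R_+\cap\{t\le0\}$ the integrand is therefore at least $(\theta-f)_+\,\rho/2$. When $t>0$ we have $(\theta-f)_+=0$. It follows that
$$\mathbf E[\mathbf 1_{R_+}(\theta-f)_+]\le18\gamma/\rho^3.$$
Dividing by $\Pr[R_+]\ge\rho/4$ gives the first bound.

For the second, replace $(t,f,g)$ by $(-t,1-f,1-g)$ and $u(\tau)$ by $1-u(-\tau)$. Condition (1) is preserved, because $g\mapsto-v(1-g)$ lies in $\mathcal V$ whenever $v$ does. The event $R_-$ becomes a top event, and $\theta$ becomes $1-\theta$. ∎

**Certifying a level.** The algorithm does not know $\theta$, but it can bound $\theta$ from below by averaging the labels in $R_-$. We divide the sample into *batches* of $n_0$ examples, with $n_0$ fixed in Algorithm 1.

**Lemma 2.5.** *There are $k,\Lambda=\mathrm{poly}$ and an efficient procedure $\mathrm{Above}(S,c)$ with the following guarantee. Given a region $S$, a level $c\in[0,1]$ and $k$ fresh batches, it returns a region $U\subseteq S$ such that, with probability $1-O(kn^{-4})$,*
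$$\mathbf E[\mathbf 1_U(c-f)_+]\le\eta(S),\qquad \mathbf E[\mathbf 1_{S\setminus U}(f-c)]\le\eta(S),\qquad\text{where }\eta(S):=\Lambda\sqrt{\Pr[S]/n_0}.\tag{2}$$

*Proof.* We first describe a step that uses one batch. For some $\Lambda_1=\mathrm{poly}$, it finds a region $R\subseteq S$ with $\Pr[R]\ge(\rho/12)\Pr[S]$ and does one of the following:

- it *accepts* $R$, and $\mathbf E[\mathbf 1_R(c-f)_+]\le\Lambda_1\sqrt{\Pr[S]/n_0}$;
- it *rejects* $R$, and $\mathbf E[\mathbf 1_R(f-c)]\le\Lambda_1\sqrt{\Pr[S]/n_0}$.

Let $m_0$ be a sufficiently large $\mathrm{poly}$, and let $n_S$ be the number of examples of the batch that fall in $S$. By a Chernoff bound, with high probability either $n_S\ge n_0\Pr[S]/2$ or $n_0\Pr[S]\le2m_0$.

If $n_S<m_0$, then $\Pr[S]\le2m_0/n_0$, and we reject $R=S$. This is valid because $\Pr[S]\le\sqrt{2m_0\Pr[S]/n_0}$.

Otherwise $n_S\ge n_0\Pr[S]/2$. We condition on $S$, split its examples into four parts of equal size, and use them in turn.

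1. Compute $Q$ and $\phi$ by Lemma 2.3. With high probability, each remaining part has $\Omega(n_S)$ examples in $Q$. From now on, condition on $Q$ as well.
2. Compute $g$ by Lemma 2.2, with $N=\Omega(n_S)$.
3. Break ties by setting $\tilde g=g+Z/N$, where $Z$ is uniform on $[0,1)$ and is read from the seed. Let $R_+$ and $R_-$ be the parts of $S\cap Q$ where $\tilde g$ is above its empirical $(1-3\rho/8)$-quantile and below its empirical $(3\rho/8)$-quantile, respectively. These are top and bottom events of $g$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their conditional probabilities lie in $[\rho/4,\rho/2]$ with high probability.
4. Let $\hat\mu$ be the average label in $R_-$. With high probability it is an average of $\Omega(\rho n_S)$ labels.

By Lemma 2.4 and Hoeffding's inequality, there are a number $\theta$ and a bound $\zeta=O(\rho^{-4}\sqrt{D\log n/n_S})$ such that
$$\mathbf E[(\theta-f)_+\mid R_+]\le\zeta,\qquad\mathbf E[(f-\theta)_+\mid R_-]\le\zeta,\qquad|\hat\mu-\mathbf E[f\mid R_-]|\le\zeta .$$
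If $f$ is constant on $Q$, this holds with $\theta$ equal to that constant.

If $\hat\mu<c$, we reject $R_-$, and $\mathbf E[f-c\mid R_-]\le\zeta$. If $\hat\mu\ge c$, then $\theta\ge\mathbf E[f\mid R_-]-\zeta\ge c-2\zeta$. In this case we accept $R_+$, and $\mathbf E[(c-f)_+\mid R_+]\le3\zeta$. Since $3\zeta\Pr[S]\le\mathrm{poly}\cdot\sqrt{\Pr[S]/n_0}$, the step has the stated guarantee.

The procedure runs $k=\lceil(12/\rho)\ln n\rceil$ steps, each on the part of $S$ that has not yet been accepted or rejected. It returns the union $U$ of the accepted regions. The part left at the end has mass at most $\Pr[S]/n\le\sqrt{\Pr[S]/n_0}$. Summing over the steps gives (2) with $\Lambda=k\Lambda_1+1$. ∎

The labels $1-y$ follow a monotone single-index model with weight vector $-w^*$. Applying Lemma 2.5 to them gives a procedure $\mathrm{Below}(S,c')$, which returns $L\subseteq S$ with
$$\mathbf E[\mathbf 1_L(f-c')_+]\le\eta(S),\qquad\mathbf E[\mathbf 1_{S\setminus L}(c'-f)]\le\eta(S).\tag{3}$$

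**Shrinking the intervals.** Each point carries an interval of candidate values and is either *active* or *frozen*. A *cell* is the set of active points that carry a given interval.

> **Algorithm 1: Learner for Monotone Single-Index Models**
>
> Let $J$ be the least integer with $3\cdot2^{-J}\le n^{-1/3}$. Let $r=\lceil6\ln n\rceil$ and $n_0=\lfloor n/(4Jrk)\rfloor$. Initially every point is active, with interval $[0,1]$.
>
> For each stage $j=2,\dots,J$, set $\delta=\delta_j=2^{-j}$ and perform the following pass twice. Process in parallel all cells present at the start of the pass, sharing the batches among them. For a cell $S$ with interval $[\alpha,\alpha']$:
>
> 1. Repeat $r$ times:
>    - Compute $U=\mathrm{Above}(S,\alpha+\delta)$ and $L=\mathrm{Below}(S,\alpha'-\delta)$.
>    - Assign $[\alpha+\delta,\alpha']$ to $U$, and assign $[\alpha,\alpha'-\delta]$ to $L\setminus U$.
>    - Replace $S$ by $S\setminus(U\cup L)$.
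> 2. Freeze the points that remain in $S$.
>
> Draw one seed at random. Output the function $h$ that maps $x$ to the midpoint of the last interval of $(x,\text{seed})$.

**Theorem 2.6.** *Algorithm 1 runs in time $\mathrm{poly}(n,d,b)$. There is $K=\mathrm{poly}(d,b,\log n)$ such that, for every $\Delta\in(0,1)$,*
$$\Pr\big[|h(x)-f(x)|>\Delta\big]\le\frac{K}{\sqrt{n\Delta^3}},$$
*where the probability is over the sample, the algorithm's coins, and a fresh $x$.*

*Proof.* By induction, the active intervals in stage $j$ have endpoints in $\delta_j\mathbb Z\cap[0,1]$. Their length is $4\delta_j$ before the first pass, $3\delta_j$ before the second, and $2\delta_j=4\delta_{j+1}$ at the end. A pass therefore has at most $1/\delta_j\le6n^{1/3}$ cells.

Each batch is independent of the regions to which it is applied. By a union bound, (2) and (3) hold in all calls except with probability $O(n^{-2})$. We fix a run in which they hold, and for now treat the seed as random. Put $\kappa=\Lambda/\sqrt{n_0}$. By Cauchy–Schwarz, the cells of a pass in stage $j$ satisfy
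$$\sum_S\eta(S)\le\kappa\,\delta_j^{-1/2}.\tag{4}$$

*Violation.* Let $V=\mathbf E[\mathbf 1_{\text{active}}\operatorname{dist}(f,I)]$, where $I$ is the current interval of the point. Initially $V=0$. Raising a lower endpoint to $c$ increases $\operatorname{dist}(f,I)$ by at most $(c-f)_+$. Lowering an upper endpoint to $c'$ increases it by at most $(f-c')_+$. By (2), (3) and (4), a pass increases $V$ by at most $2r\kappa\delta_j^{-1/2}$. Hence, throughout stage $j$,
$$V\le\sum_{i\le j}4r\kappa\,\delta_i^{-1/2}\le14r\kappa\,\delta_j^{-1/2}.\tag{5}$$

*Frozen mass.* Fix a cell $S_0$ with interval $[\alpha,\alpha']$, and let $V(S_0)$ be its contribution to $V$ at the start of the pass. Set $c=\alpha+\delta$ and $c'=\alpha'-\delta$. Since $\alpha'-\alpha\in\{3\delta,4\delta\}$, we have
$$c'-c\ge\delta,\qquad f-c\le3\delta+(f-\alpha')_+,\qquad c'-f\le3\delta+(\alpha-f)_+ .$$
Consider a repetition with current set $S\subseteq S_0$. The second inequalities in (2) and (3) give
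$$\begin{aligned}
\delta\Pr[S]&\le\mathbf E[\mathbf 1_S(f-c)]+\mathbf E[\mathbf 1_S(c'-f)]\\
&\le2\eta(S_0)+\mathbf E[\mathbf 1_U(f-c)]+\mathbf E[\mathbf 1_L(c'-f)]\\
&\le2\eta(S_0)+V(S_0)+6\delta\Pr[U\cup L].
\end{aligned}$$
Writing $B=(2\eta(S_0)+V(S_0))/\delta$, we obtain
$$\Pr[S\setminus(U\cup L)]\le\tfrac56\Pr[S]+\tfrac16B.$$
After $r$ repetitions the remaining mass is at most $\Pr[S_0]/n+B$. By (4) and (5), the pass freezes mass at most $1/n+(2+14r)\kappa\delta_j^{-3/2}$. Since $\kappa\ge1/n$, the total mass frozen by the end of stage $j$ is $O(r\kappa\delta_j^{-3/2})$.

*Error.* The theorem is trivial for $\Delta<n^{-1/3}$. Otherwise, let $j\ge2$ be the least index with $3\delta_j\le\Delta$. Then $j\le J$ and $\delta_j\ge\Delta/6$.

Suppose a point is active after stage $j$, with interval $I$. The intervals are nested, so $h\in I$. As $I$ has length $2\delta_j$, the event $|h-f|>\Delta$ forces $\operatorname{dist}(f,I)>\delta_j$. By (5) and Markov's inequality, such points have mass at most $14r\kappa\delta_j^{-3/2}$. Adding the frozen mass and the failure probability gives $O(r\kappa\Delta^{-3/2})$, and $r\kappa=\mathrm{poly}/\sqrt n$. The final seed is independent of everything else, so drawing it once gives the same overall probability.

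*Running time.* The algorithm builds polynomially many predictors and sets $Q$, each of polynomial size. Evaluating them in order decides membership in every region and computes $h$. ∎

Theorem 1.2 follows by integrating the tail bound:
$$\mathbf E|h-f|^p\le n^{-p/3}+\frac{pK}{\sqrt n}\int_{n^{-1/3}}^1\Delta^{p-5/2}\,d\Delta=O(pK\log n)\cdot n^{-\min\{p/3,1/2\}}.$$

**Real covariates.** Suppose that $x$ has any distribution on the unit ball, $u$ is $1$-Lipschitz, and $\|w^*\|_2\le W$ with $W\ge1$. Round $x$ to $\tilde x\in2^{-b}\mathbb Z^d$, where $b=\lceil\log_2(Wdn^2)\rceil$, and replace $y$ by a Bernoulli variable with mean $y$. Then $|u(w^*\cdot x)-u(w^*\cdot\tilde x)|\le n^{-2}$. The modified sample is thus within total variation distance $1/n$ of a sample from a model as in Definition 1.1. Theorem 1.2 follows with prefactor $\mathrm{poly}(d,\log W,\log n)$.

**Implementation with statistical queries.** Suppose the marginal of $x$ is known, as it is in our lower bound. Labels are then needed only for $\hat\mu$ and for the coefficients of the linear gains in Appendix A.1. The oracle $\mathrm{VSTAT}(n)$ provides their conditional expectations to within $\mathrm{poly}/\sqrt{n\Pr[S]}$, which is the size of the sampling error allowed in the proofs. The algorithm therefore attains the same rates in the SQ model.

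## 3 SQ Lower Bound for a Known ReLU Link

This section proves the following statement. Theorem 1.4 follows by taking $n=d^C$ for a sufficiently large constant $C$.

**Theorem 3.1 (Main SQ Lower Bound).** *Let $d$ be sufficiently large and $d^3\le n\le2^{d^{1/4}}$. There is an integer $\tau\ge1$ with the following property. Let $x$ be uniform on $\{\pm1\}^d$, and let $y\in\{0,1\}$ have conditional mean*
$$f_w(x)=\frac13+\frac{(w\cdot x-\tau+1)_+}{3d},\qquad w\in\{\pm1\}^d .$$
*For every algorithm making at most $2^{\sqrt d/10}$ queries, there are a vector $w$ and a valid $\mathrm{VSTAT}(n)$ oracle such that, with probability at least $1/2$, the output $h$ satisfies*
$$\mathbf E_x|h(x)-f_w(x)|^p\ge\frac{(6d)^{-p}}{100\,d\sqrt n}\qquad\text{for all }p\ge1.$$

The family has $2^d$ members, so least squares over it has squared error $O(d/n)$.

### 3.1 Proof of Theorem 3.1

Let $\tau$ be the least positive integer with $\tau\equiv d\pmod2$ and $\tau^2\ge d\ln(100n)$. Let $E_w=\{x:w\cdot x\ge\tau\}$. Its probability $\pi$ does not depend on $w$.

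**Lemma 3.2 (Correlation Bound).** *We have $\pi\ge1/(50d\sqrt n)$. If $|w\cdot w'|\le d^{3/4}$, then $\Pr[E_w\cap E_{w'}]\le1/(36n)$.*

Two random sign vectors violate $|w\cdot w'|\le d^{3/4}$ with probability at most $2e^{-\sqrt d/2}$. By a union bound, there is a set $\mathcal F$ of $\lfloor e^{\sqrt d/5}\rfloor$ vectors in which all distinct pairs satisfy this condition.

The function $e_w=f_w-1/3$ vanishes outside $E_w$ and lies in $[1/(3d),1/3]$ on $E_w$. In $L^2$ of the uniform distribution, distinct $w,w'\in\mathcal F$ therefore satisfy
$$\|e_w\|^2\le\frac19,\qquad0\le\langle e_w,e_{w'}\rangle\le\frac1{324n}.$$

Let the null distribution have $y\sim\mathrm{Bernoulli}(1/3)$ independent of $x$. The oracle returns the null expectation whenever that is a valid answer.

Fix a query $q$, and put $\psi(x)=q(x,1)-q(x,0)$. Under $f_w$, the expectation of $q$ differs from its null value by $\langle\psi,e_w\rangle$. Its variance is at least $\mathbf E[f_w(1-f_w)\psi^2]\ge\frac29\|\psi\|^2$. Suppose the null answer is invalid for $s\ge1$ vectors of $\mathcal F$. Summing over them with suitable signs gives
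$$s\sqrt{\frac2{9n}}\,\|\psi\|<\Big\langle\psi,\sum\pm e_w\Big\rangle\le\|\psi\|\sqrt{\frac s9+\frac{s^2}{324n}},$$
and hence $s\le n$.

Fix the algorithm's coins, and let $h$ be its output when every answer is the null expectation. This is its actual output for all but at most $n2^{\sqrt d/10}=o(|\mathcal F|)$ vectors of $\mathcal F$. Let $H=\{x:h(x)\ge1/3+1/(6d)\}$. On the symmetric difference $H\triangle E_w$ we have $|h-f_w|\ge1/(6d)$.

Since $n\ge d^3$, distinct $w,w'\in\mathcal F$ satisfy $\Pr[E_w\triangle E_{w'}]\ge2\pi-1/(18n)\ge\pi$. So at most one $w\in\mathcal F$ has $\Pr[H\triangle E_w]<\pi/2$. For a $1-o(1)$ fraction of $\mathcal F$, the error is therefore at least $(6d)^{-p}\pi/2$. Averaging over the coins completes the proof. ∎

### 3.2 Proof of Lemma 3.2

Put $\ell=\tau^2/d$. For large $d$ we have $\ln(100n)\le\ell\le\ln(100n)+1\le d^{1/4}$.

The relative entropy of $\mathrm{Bernoulli}((1+z)/2)$ with respect to a fair coin is at most $z^2/2+z^4$. The entropy lower bound for a binomial coefficient, with $z=\tau/d$, gives
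$$\pi\ge\Pr[w\cdot x=\tau]\ge\frac{e^{-\ell/2-\ell^2/d}}{d+1}\ge\frac1{50d\sqrt n}.$$

On $E_w\cap E_{w'}$ we have $(w+w')\cdot x\ge2\tau$. Also $\|w+w'\|_2^2\le2d(1+d^{-1/4})$. By Hoeffding's inequality,
$$\Pr[E_w\cap E_{w'}]\le\exp\Big(-\frac{\ell}{1+d^{-1/4}}\Big)\le e^{1-\ell}\le\frac1{36n}.\qquad∎$$

## 4 Conclusions

Monotonicity alone makes single-index models learnable in polynomial time under every distribution. The cube-root rate is efficiently attainable in $L^p$ for $p\le3/2$, and efficient SQ algorithms cannot attain it for any larger $p$.

Several questions remain. Our hypothesis is not itself a single-index model, and we do not know a proper learner with the same guarantee. We have not optimized the polynomial in $d$ and $b$. It would be interesting to remove $b$ from the sample complexity, as [DKT21] did for Massart halfspaces. Finally, our lower bound for $p>3/2$ covers SQ algorithms only.

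## References

- [BDJ19] F. Balabdaoui, C. Durot, H. Jankowski. Least squares estimation in the monotone single index model. *Bernoulli*, 2019.
- [BFKV97] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* 22.
- [Coh97] E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. FOCS 1997.
- [DDKWZ23] I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang, N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. COLT 2023.
- [DGT19] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.
- [DKT21] I. Diakonikolas, D. M. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. NeurIPS 2021.
- [DV04] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.
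- [FGRVX17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *JACM*, 2017.
- [Fos99] D. P. Foster. A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior*, 1999.
- [GGKS23] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS 2023.
- [GKKW02] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- [HTY25] L. Hu, K. Tian, C. Yang. Omnipredicting single-index models with multi-index models. STOC 2025.
- [Kal04] A. T. Kalai. Learning monotonic linear functions. COLT 2004.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- [KKKS11] S. Kakade, A. T. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS 2011.
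- [KS09] A. T. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. COLT 2009.
- [OKK25] P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. 2025.
- [WZDD25] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone single-index models. 2025.

## Appendix A: Omitted Proofs from Section 2

### A.1 Proof of Lemma 2.2

The procedure specializes the approach of [OKK25]. The randomization between adjacent grid points comes from [Fos99].

In round $s=1,\dots,N$ we hold a vector $a_s$ in the unit ball and a function $v_s\in\mathcal V$. They define a predictor $g_s$ as follows. Given $x$, let $\psi(z)=a_s\cdot\phi(x)-v_s(z)$, which is nonincreasing in $z\in G$.

- If $\psi(0)\le0$, predict $0$.
- Otherwise, if $\psi(1)\ge0$, predict $1$.
- Otherwise there is $z\in G$ with $\psi(z)>0\ge\psi(z+1/N)$. Randomize between $z$ and $z+1/N$ so that $\mathbf E[\psi(g_s)]=0$.

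For every $x$ and every $y\in[0,1]$, we have $\mathbf E[(y-g_s)\psi(g_s)]\le2/N$. In the first two cases the product is nonpositive. In the third, the expectation equals $\mathbf E[(z-g_s)\psi(g_s)]$, and $|\psi|\le2$.

We then take a fresh example $(x_s,y_s)$, draw $z_s=g_s(x_s)$, and form the linear gain
$$L_s(a,v)=(y_s-z_s)\big(a\cdot\phi(x_s)-v(z_s)\big).$$
We update $a$ by projected gradient ascent. The set $\mathcal V$ is the convex hull of the $N+2$ nondecreasing $\pm1$-valued functions on $G$, and we update $v$ by exponential weights over these functions. The standard regret bounds give, for all $(a,v)$,
$$\sum_sL_s(a,v)\le\sum_sL_s(a_s,v_s)+O(\sqrt{N\log n}).$$

Given the past, each $L_s(a_s,v_s)$ has mean at most $2/N$ and absolute value at most $2$. By Azuma's inequality, the right-hand side is $O(\sqrt{N\log n})$ with high probability.

Now apply Azuma's inequality to each of the $D$ coordinates of $(y_s-z_s)\phi(x_s)$, and to $(y_s-z_s)v(z_s)$ for each of the $N+2$ extreme functions $v$. By linearity, with high probability and for all $(a,v)$,
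$$\Big|\sum_sL_s(a,v)-\sum_s\mathbf E\big[(f-g_s)(a\cdot\phi-v(g_s))\big]\Big|=O(\sqrt{DN\log n}).$$
Here each expectation is over a fresh example, with the predictor $g_s$ held fixed. The lemma follows by letting $g=g_s$ for a uniformly random $s$ read from the seed. Computing $\phi$ and the updates to polynomially many bits changes these bounds negligibly. ∎

### A.2 Proof of Lemma 2.3

We use a simple form of the outlier removal of [BFKV97, DV04]. Write $z=(x,1)\in\mathbb Z^D$. Start with the multiset $T$ of all $m$ sample points, and maintain $M=\sum_{z\in T}zz^\top$. Let $M^+$ be its pseudoinverse. While some $z\in T$ has $z^\top M^+z>\beta/m$, delete that point.

The product of the nonzero eigenvalues of $M$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore a positive integer, and it is at most $(nD4^b)^D$. A deletion that preserves the rank multiplies this product by $1-z^\top M^+z\le e^{-\beta/m}$. For each value of the rank, the number of such deletions is thus at most
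$$\frac m\beta\,D\ln(nD4^b)=\frac m{4D}.$$
At most $D$ deletions lower the rank. In total, at most $m/4+D\le m/2$ points are deleted.

With the final matrix $M$, define
$$Q=\{x:z\in\operatorname{range}(M),\ z^\top M^+z\le\beta/m\},\qquad\phi(x)=\sqrt{m/\beta}\,(M^+)^{1/2}z .$$
Then $Q$ contains the points of $T$, and $\|\phi\|_2\le1$ on $Q$. Moreover, $\frac1m\sum_T\phi\phi^\top$ equals $1/\beta$ times the projection onto $\operatorname{range}(M)$.

Let $\mu$ be the average of $w^*\cdot x$ over $T$. On $Q$ we can write $w^*\cdot x-\mu=a'\cdot\phi(x)$ with $a'\in\operatorname{range}(M)$. If $a'=0$, then $f$ is constant on $Q$. Otherwise, set $a=a'/\|a'\|_2$ and $t=a\cdot\phi(x)$. On $Q$, the function $f$ is nondecreasing in $t$, and
$$|t|\le1,\qquad\sum_Tt=0,\qquad\frac1m\sum_Tt^2=\frac1\beta .$$
Hence $\frac1m\sum_T(t)_+=\frac1{2m}\sum_T|t|\ge\frac1{2\beta}$. The points with $t<1/(4\beta)$ contribute at most $1/(4\beta)$ to this average. So at least $m/(4\beta)$ points of $T$ have $t\ge1/(4\beta)\ge\rho$. The same holds for $-t$.

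Each of the sets $Q$, $Q\cap\{t\ge\rho\}$ and $Q\cap\{t\le-\rho\}$ is defined by a subspace condition, a quadratic inequality and at most one linear inequality. Such sets form a class of VC dimension $\mathrm{poly}(D)$. For $m\ge\mathrm{poly}$, with high probability all their empirical frequencies are within $1/(20\beta)$ of their probabilities. Thus $\Pr[Q]\ge1/3$, and each of the other two sets has probability at least $1/(5\beta)=\rho$. Conditioning on $Q$ only increases these two probabilities. ∎

## Appendix B: Information-Theoretic Rates

We record the standard bounds used for comparison in Section 1.

**Upper bound.** Least squares over a finite class $\mathcal H$ of $[0,1]$-valued functions has $2$-risk at most
$$2\min_{h\in\mathcal H}\mathbf E(h-f)^2+O\big((1+\log|\mathcal H|)/n\big);$$
see [GKKW02, Chapter 7]. The function $\frac1m\sum_{i=1}^m\mathbf 1\{f\ge i/m\}$ is within $1/m$ of $f$ and is an average of $m$ halfspace indicators. By Sauer's lemma there are $2^{O(md^2b)}$ such averages on our domain. Optimizing $m$ gives $2$-risk $O((d^2b/n)^{2/3})$.

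By Jensen's inequality for $p\le2$, and by boundedness for $p\ge2$, the $p$-risk is at most $\mathrm{poly}(d,b)\cdot n^{-\min\{p,2\}/3}$. This exponent exceeds $1/2$ for every $p>3/2$.

**Lower bound.** Let $m=\lceil n^{1/3}\rceil\le2^b$, and let $x$ be uniform on $\{1,\dots,m\}$. For $\sigma\in\{0,1\}^m$, let $y$ be Bernoulli with mean $1/3+(x-\sigma_x)/(3m)$. Each such regression function is nondecreasing. Changing one bit of $\sigma$ changes the law of the sample by $O(n/m^3)=O(1)$ in relative entropy. Assouad's lemma gives $1$-risk $\Omega(n^{-1/3})$, and Jensen's inequality gives $p$-risk $\Omega(n^{-p/3})$.
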